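\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newenvironment{restated}[1]
  {\par\medskip\noindent\textbf{Theorem~\ref{#1}.}\ \itshape}{\par\medskip}

\title{A Note on the Termination of\\ Deepest-Descent Circuit Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deepest-descent step (dd-step) is the circuit step that improves the objective
of a linear program (LP) the most. Such steps shrink the optimality gap
geometrically, and the known polynomial bounds then finish with a few steps of a
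different kind. We ask whether dd-steps alone ever reach the optimum.

We prove that this is undecidable, already for one fixed rational LP in four
variables with a unique optimum. Non-termination can survive every small
perturbation of the data, and there are $n$-dimensional LPs on which every walk
of $n/(36\ln n)$-approximate dd-steps from a given vertex is infinite. This is
tight up to the logarithmic factor, as the known $n$-approximation terminates.
\end{abstract}

\section{Introduction}
Consider a linear program $\min\{c^Tx : x\in P\}$ over a polytope
$P=\{x\in\R^n \mid Ax=b,\ Bx\le d\}$. Circuit augmentation methods solve it by
moving from one feasible point to a better one along directions from the
following set, which includes all edge directions of $P$.

\begin{definition}
A vector $g\in\ker(A)\setminus\{0\}$ is a \emph{circuit} if $Bg$ has
inclusion-minimal support among all $By$ with $y\in\ker(A)\setminus\{0\}$.
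\end{definition}

Our constructions use no equations. In that case, $g\neq0$ is a circuit exactly
when the rows of $B$ that vanish on $g$ have rank $n-1$. Redundant inequalities
can create additional circuits, so all polytopes that we construct are described
irredundantly.

\begin{definition}
A \emph{circuit step} from $x\in P$ is a circuit $y$ with $x+y\in P$ and
$c^Ty<0$. Its \emph{improvement} is $-c^Ty$. It is a \emph{deepest-descent step}
(dd-step) if its improvement is maximal, and a \emph{$k$-approximate dd-step} if
it attains at least $1/k$ of the maximum. A \emph{($k$-approximate) dd-walk}
takes such steps for as long as the current point is not optimal.
\end{definition}

A dd-step closes at least a $1/n$ fraction of the optimality gap. For rational
data, after polynomially many steps the gap is so small that any vertex at least
as good as the current point is optimal. De Loera, Hemmecke and Lee~\cite{DHL}
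then reach such a vertex by at most $n$ \emph{clean-up} steps, each confined to
the smallest face containing the current point. Their result is often summarized
as saying that polynomially many dd-steps solve an LP, and later work has
concentrated on the cost of a single step. Computing one is
$\mathsf{NP}$-hard~\cite{DKS}. Borgwardt, Brand, Feldmann and
Kouteck\'y~\cite{BBFK} gave an efficient $n$-approximation and proved that an
$O(n^{1-\varepsilon})$-approximation is $\mathsf{NP}$-hard.

The clean-up looks like a convenience of the analysis. After all, a dd-step goes
straight to an optimum whenever a single circuit step can. We ask what happens
without it.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textsc{Deepest-Descent Termination Problem (dd-TP)}\\[3pt]
\begin{tabular}{@{}ll}
\emph{Input:} & rational $c\in\R^n$, rational polytope $P\subset\R^n$, rational $x^0\in P$\\
\emph{Decide:} & Is there a finite dd-walk from $x^0$?
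\end{tabular}
\end{minipage}}
\end{center}

\subsection{Our Contribution}
For polygons the answer is always yes, but a $3$-polytope with nine facets
already has an infinite dd-walk (Proposition~\ref{prop:small}). Our main result
is that, one dimension higher, no algorithm tells the two outcomes apart.

\begin{theorem}\label{thm:undec}
There is a fixed LP with a unique optimum, over a simple rational polytope in
$\R^4$, for which \textsc{dd-TP} is undecidable with $x^0$ as the only input. If
a polytope in $\R^4$ is part of the input, \textsc{dd-TP} is undecidable even
when $x^0$ is a vertex. Both statements hold for instances whose dd-walk is
unique.
\end{theorem}

The walk simulates a two-counter machine while it spirals toward the optimum.
The hardness of a single step plays no role, since in dimension four all
circuits can be listed in polynomial time.

Cycling of the Simplex method disappears under a small perturbation, and one may
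hope for the same here. This hope fails, even if the constraint matrix is
perturbed as well.

\begin{theorem}\label{thm:open}
In dimension four, there is a nonempty open set of instances $(B,d,c,x^0)$ whose
dd-walk is unique and infinite.
\end{theorem}

Another remedy would be to relax the rule. An approximate dd-walk has many steps
to choose from, and could use this freedom to finish. We show that almost a
factor of $n$ must be given up, however the choices are made.

\begin{theorem}\label{thm:approx}
For every sufficiently large even $n$, there is an LP with a unique optimum over
a rational polytope in $\R^n$ with $O(n^3)$ facets, and a vertex $x^0$, such that
every $\frac{n}{36\ln n}$-approximate dd-walk from $x^0$ is infinite.
\end{theorem}

In contrast, iterating the $n$-approximation of~\cite{BBFK} reaches an optimum in
polynomially many steps, with no clean-up (Proposition~\ref{prop:finite}). So the
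best approximation ratio that is compatible with termination lies between
$\Omega(n/\log n)$ and $n$.

\subsection{Connections to Previous Work}
Our question comes from~\cite{BBFK}, and each theorem has a counterpart there.
That paper studies the optimal circuit-neighbor problem (OCNP), which asks
whether an optimum is one circuit step away. It shows that OCNP is solvable in
polynomial time if the optimum is unique. A dd-walk from a non-optimal point is
finite exactly when one of its points is a yes-instance of OCNP. By
Theorem~\ref{thm:undec}, it is undecidable whether this efficient test ever
succeeds. The same paper observes that a generic perturbation makes OCNP easy;
by Theorem~\ref{thm:open}, it does not make dd-walks finite. Finally, its
$O(n^{1-\varepsilon})$ barrier is computational and assumes
$\mathsf P\ne\mathsf{NP}$. Theorem~\ref{thm:approx} gives an unconditional
barrier of a different kind: no rule with such a ratio always terminates, even
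with unlimited computing power.

The second close connection is to the polynomial bounds for deepest descent.
Hemmecke~\cite{Hem} showed that circuit augmentation with an unrestricted choice
of improving circuits can zig-zag forever. Both Hemmecke, Onn and
Weismantel~\cite{HOW} and De Loera, Hemmecke and Lee~\cite{DHL} add steps that
ensure termination, and~\cite{DHL} says explicitly that dd-steps are only
guaranteed to come close to the optimum. Our results are consistent with these
papers. They show that the clean-up has to be understood as part of the bounds
wherever these are stated without it, as in~\cite{BBFK}, or for approximate steps
in~\cite[Lemma~1 of the arXiv version]{DKS}. We are not aware of an earlier
infinite dd-walk on rational data, or of any study of \textsc{dd-TP}.

\subsection{Related Work}
Queyranne~\cite{Que} showed that maximum-capacity path augmentation can run
forever on networks with irrational capacities. Minimum-ratio circuit canceling
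need not terminate~\cite{MS}, while steepest descent always does~\cite{DHL}.
Dadush, Koh, Natura and V\'egh~\cite{DKNV} give a finite variant of the
minimum-ratio rule. They also bound the length of walks that follow conformal
decompositions toward a known vertex, and Proposition~\ref{prop:finite} is an
easy relative of that result.

Runs of the Simplex method can encode $\mathsf{NP}$-hard and
$\mathsf{PSPACE}$-hard problems~\cite{APR,DS,FS}. Such questions are decidable,
because there are finitely many bases. Simulating machines by piecewise linear
dynamics, with the memory stored in the digits of a few coordinates, is a
classical idea~\cite{KCG,AMP} that we borrow. In those systems one chooses the
pieces and the map on each piece. Here we choose only the facets, and the greedy
rule selects among all circuits that they create. Adding circuit directions by
cutting a polytope far away from the walk, as in Lemma~\ref{lem:close}, was used
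for polygons by Black, N\"obel and Steiner~\cite{BNS}.

\subsection{Outline}
Section~\ref{sec:small} treats dimensions two and three, and
Section~\ref{sec:tools} shows how to control the circuits of a polytope.
Sections~\ref{sec:undec}, \ref{sec:open} and~\ref{sec:approx} prove the three
theorems. Section~\ref{sec:problems} lists open problems.

\section{Termination in dimensions two and three}\label{sec:small}
In all our constructions, the objective is $c=\one$ and
$0\in P\subseteq\R^n_{\ge0}$. The origin is then the unique optimum, and the gap
at $x$ is $|x|:=\one^Tx$.

\begin{proposition}\label{prop:small}
Every dd-walk in a polygon is finite. In the polytope
\[
P=\{x\in\R^3_{\ge0}\mid 3x_i+x_{i+1}\le4,\ \ x_i+2x_{i+1}\le3
\ \text{ for all } i \bmod 3\},
\]
the dd-walk for $c=\one$ from the vertex $(1,1,0)$ is unique and infinite.
\end{proposition}

\begin{proof}
After the first step, a dd-walk stays on the boundary. In a polygon, a boundary
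point with sufficiently small gap lies on an edge that contains an optimum. One
circuit step then reaches an optimum, so a dd-step does too.

Now consider $P$. Its description is irredundant, by cyclic symmetry and because
each of the points $(\frac43,0,0)$ and $(\frac12,\frac54,0)$ of $P$ makes exactly
one of the six upper bounds tight. Let $x=(t,t,0)$ with $0<t\le1$, and let $y$ be
the direction of a circuit step, so that $y_3\ge0$. If only one of $y_1,y_2$ is
negative, the improvement is at most $t$. If both are negative, the only rows
that can vanish are
\[
y_3,\qquad 3y_3+y_1,\qquad y_3+2y_1,\qquad 3y_2+y_3,\qquad y_2+2y_3 .
\]
Two of them must vanish. So, up to positive scaling, $y_3=1$,
$y_1\in\{-3,-\frac12\}$ and $y_2\in\{-2,-\frac13\}$. The direction
$(-\frac12,-\frac13,1)$ is not improving. The directions $(-3,-\frac13,1)$ and
$(-\frac12,-2,1)$ improve by at most $\frac79t$ and $\frac34t$. The direction
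$(-3,-2,1)$ improves by $\frac43t$ and leads to $(0,\frac t3,\frac t3)\in P$. By
symmetry, the walk is
\[
(1,1,0),\quad \tfrac13(0,1,1),\quad \tfrac19(1,0,1),\quad
\tfrac1{27}(1,1,0),\quad\dots\qedhere
\]
\end{proof}

In this example, decreasing two coordinates at once is worth the price of raising
a third. The remaining constructions exploit the same trade.

\section{Polytopes with prescribed circuits}\label{sec:tools}
Let $\Delta=\{x\in\R^n_{\ge0}\mid |x|\le1\}$. Call a vector $y$ \emph{normalized}
if $\one^Ty=-1$. Its \emph{value} at $x\ge0$ is
\[
\val_x(y)=\min\{x_i/|y_i| : y_i<0\},
\]
the largest improvement along $y$ that keeps the point nonnegative. Both $x$ and
$x+\val_x(y)\,y$ lie in $[0,|x|]^n$, so
\begin{equation}\label{eq:box}
\val_x(y)\cdot\|y\|_\infty\le|x| .
\end{equation}
Hence only normalized circuits in a bounded box can be good steps.

For a matrix $H$ with $n$ columns, an \emph{$H$-circuit} is a normalized vector
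on which $n-1$ linearly independent rows of $\binom IH$ vanish. The first lemma
lets us work with $H$-circuits in the nonnegative orthant and ignore all other
constraints.

\begin{lemma}\label{lem:close}
Let $H$ be a rational matrix with positive entries.
\begin{enumerate}
\item[(a)] There is a simple rational polytope, described by $x\ge0$ and by
inequalities that hold strictly on $\Delta$, whose normalized circuits are the
$H$-circuits. Each of the latter inequalities has $\one^T$ or a row of $H$ as its
left-hand side.
\item[(b)] Suppose each row of $H$ has a unique largest entry. Let $R>0$, and let
$x^0\ge0$ be rational with $|x^0|=1$ and at least two positive entries. There is
a rational polytope $P$ with $\frac56\Delta\subseteq P\subseteq\R^n_{\ge0}$ that
has $x^0$ as a vertex, and whose normalized circuits in $[-R,R]^n$ are the
$H$-circuits in that box. It has at most $2n$ more facets than $H$ has rows.
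\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\varrho>0$, and start from a rational polytope that contains
$\varrho'\Delta$ for some $\varrho'>\varrho$. Process the rows $h^T$ of $H$ in
turn, skipping any that is parallel to a current facet normal. The maximum of
$h^Tx$ over the current polytope exceeds $\varrho\|h\|_\infty$. Add the inequality
$h^Tx\le d_h$, with $d_h$ rational and below this maximum, but above
$\varrho\|h\|_\infty$ and above $h^Tv$ for every vertex $v$ that does not attain
the maximum. This creates a new facet. Every old facet has a vertex that does not
attain the maximum, and so it survives. The new hyperplane contains no old
vertex, so a simple polytope stays simple. The new polytope again contains
$\varrho'\Delta$ for some $\varrho'>\varrho$.

For (a), take $\varrho=1$ and start from $2\Delta$. The row $\one^T$ vanishes on
no normalized vector.

For (b), the assumptions give a $\varrho\in[\frac56,1)$ with
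$h^Tx^0\le\varrho\|h\|_\infty$ for all rows. Choose a rational $\xi\in(0,1/R)$
with $1/(1+\xi)>\varrho$, and start from
\[
\{x\ge0\mid |x|+\xi x_i\le1+\xi x^0_i\ \text{ for all $i$ with } x_i^0>0\}
\ \supseteq\ \tfrac1{1+\xi}\Delta .
\]
Exactly $n$ of these constraints are tight at $x^0$, and they are linearly
independent. So $x^0$ is a vertex, and no cut removes it. A row
$\one^T+\xi e_i^T$ vanishes on a normalized $y$ only if $y_i=1/\xi>R$.
\end{proof}

In case (a), an improving step from a point of $\Delta$ that stays nonnegative
also stays in $\Delta$. A dd-step from such a point therefore follows an
$H$-circuit of largest value.

It is easy to make a given vector a circuit, by adding $n-1$ rows that vanish on
it. The difficulty is that rows added for different vectors combine into
unintended circuits. We use rows of Vandermonde type, so that \emph{any} $r$ rows
of one family nearly determine the \emph{same} $r$ coordinates.

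\begin{lemma}\label{lem:vander}
For all $m,M,R$ there is a constant $C$ with the following property. Let
$0<\eta\le1$ and $r\le m$, let $s_1,\dots,s_r\in\{1,\dots,M\}$ be distinct, and
let $u_1,\dots,u_m,w_1,\dots,w_r\in[-R,R]$ satisfy
\[
\sum_{l=1}^m(s_i\eta)^{l-1}u_l+\eta^mw_i=0\qquad(i=1,\dots,r).
\]
Then $|u_l|\le C\eta$ for $l=1,\dots,r$.
\end{lemma}

\begin{proof}
Move the terms with $l>r$, and the term $\eta^mw_i$, to the right-hand side. This
gives a linear system in $u_1,\eta u_2,\dots,\eta^{r-1}u_r$ whose right-hand side
is $O(\eta^r)$. Its matrix $(s_i^{l-1})$ is one of finitely many invertible
Vandermonde matrices. Hence $\eta^{l-1}u_l=O(\eta^r)$ for $l\le r$.
\end{proof}

\begin{lemma}\label{lem:prescribe}
Let $G\subset[-5,5]^4$ be a finite set of normalized rational vectors, each with
two negative and two positive entries. Suppose that, for $g,g'\in G$, an equality
$g_i=g'_i>0$ implies $g=g'$. Then there is a rational matrix $H$ with positive
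entries and a unique largest entry in each row, such that:
\begin{enumerate}
\item[(i)] exactly three rows of $\binom IH$ vanish on each $g\in G$, and they
are linearly independent;
\item[(ii)] if three rows of $\binom IH$ vanish on a normalized $y\in[-5,5]^4$
with at least two negative entries, then $y\in G$;
\item[(iii)] at any nonzero $x\ge0$, the $H$-circuits of largest value are
precisely the members of $G\cup\{-e_1,\dots,-e_4\}$ of largest value.
\end{enumerate}
\end{lemma}

\begin{proof}
For $g\in G$, let $i_1,i_2$ be the positions of its positive entries and let
$i_3$ be another position. Define linear forms
$u_l(y)=y_{i_l}+g_{i_l}\one^Ty$ for $l=1,2,3$. For normalized $y$ we have
$u_l(y)=y_{i_l}-g_{i_l}$, and the common kernel of the three forms is the line
through $g$. Put into $H$ the \emph{family} of three rows
\[
u_1+s\eta\,u_2+(s\eta)^2u_3\qquad(s=1,2,3),
\]
where $\eta>0$ is a small rational number. These rows span the same space as
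$u_1,u_2,u_3$. For small $\eta$ they have positive entries and a unique largest
entry, because $u_1$ does.

Let $y$ be as in (ii), and take any three rows that vanish on it. Suppose they do
not form one family. A row of $I$ among them fixes one coordinate of $y$ at $0$.
If $r\in\{1,2\}$ of them belong to the family of $g$, then by
Lemma~\ref{lem:vander} they fix $y_{i_l}$ within $C\eta$ of $g_{i_l}>0$ for each
$l\le r$. By the assumption on $G$, different sources prescribe different numbers
for the same coordinate. For small $\eta$, therefore, no coordinate is fixed
twice. So $y$ has three nonnegative entries, a contradiction. Thus any three rows
vanishing on $y$ form the family of some $g$, and $y=g$. This proves (i) and
(ii).

All members of $G\cup\{-e_1,\dots,-e_4\}$ are $H$-circuits. If $y$ is an
$H$-circuit of largest value, then $\val_x(y)\ge\max_ix_i\ge|x|/4$, so
$\|y\|_\infty\le4$ by~\eqref{eq:box}. If $y\notin G$, then by (ii) it has a single
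negative entry $y_i\le-1$. Its value $x_i/|y_i|$ can be largest only if $y_i=-1$,
that is, $y=-e_i$. This proves (iii).
\end{proof}

\section{Undecidability of \textsc{dd-TP}}\label{sec:undec}
A \emph{two-counter machine} has finitely many states, including an initial state
$s_0$ and a different halting state, and two counters with values in the
nonnegative integers. The \emph{type} of a configuration $(s,a,b)$ is
$\tau=(s,[a=0],[b=0])$, where brackets denote truth values in $\{0,1\}$. If $s$
is not the halting state, the type determines the next state and a change of each
counter by $-1$, $0$ or $1$. A zero counter is never decreased. By Minsky's
theorem~\cite{Min}, there is a machine for which it is undecidable, given $a$,
whether it halts when started in $(s_0,a,0)$. We fix such a machine.

We first turn its runs into a recurrence on three positive registers. Each update
takes away the first register, decreases the second, increases the third and
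creates a new one. This is the sign pattern that Lemma~\ref{lem:prescribe} can
realize.

\begin{lemma}\label{lem:rec}
There is a finite set $L$ of \emph{labels} with the following data. Each label
$\ell$ has a successor $\ell^+$, and there is a final label $\bot$ with
$\bot^+=\bot$. Each $\ell\ne\bot$ has positive rational coefficients
$\alpha_\ell,\beta_\ell,\gamma_\ell$. Some labels $\ell\ne\bot$ are \emph{tests},
and have a second successor $\ell^*$ and a rational threshold $\theta_\ell>0$.
There is a bijection $N\colon L\to\{1,\dots,|L|\}$ with $N(\bot)=|L|$ and
$N(\ell^*)<N(\ell^+)$ for every test $\ell$.

A run with $T\le\infty$ transitions gives labels $\ell_j$ and rational numbers
$p_j,q_j,r_j$, for all integers $2\le j\le5T+2$, such that:
\begin{enumerate}
\item[(i)] All $p_j,q_j,r_j$ lie between two positive constants that depend only
on the machine. The data for $j=2$ are computable from the initial configuration.
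We have $\ell_j=\bot$ exactly for $j=5T+2$.
\item[(ii)] If $\ell=\ell_j\neq\bot$, then
\[
p_{j+1}=q_j-\alpha_\ell p_j,\qquad q_{j+1}=r_j+\beta_\ell p_j,\qquad
r_{j+1}=\gamma_\ell p_j .
\]
\item[(iii)] If $\ell=\ell_j\ne\bot$ is not a test, then $\ell_{j+1}=\ell^+$. If
it is a test, then either $p_{j+1}=\theta_\ell p_j$ and $\ell_{j+1}=\ell^*$, or
$p_{j+1}\le\frac79\theta_\ell p_j$ and $\ell_{j+1}=\ell^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(s_t,a_t,b_t)$ be the configuration at time $t$, and $\tau_t$ its type. With
$X=2^{-a_t}$ and $Y=2^{-b_t}$, put
\[
(p_{5t},\dots,p_{5t+4})=(5-4X,\ \ 5,\ \ 5+4Y,\ \ 5-2X-Y,\ \ 5+X+2Y)\in[1,9]^5 .
\]
For $t<T$, the next transition replaces $(X,Y)$ by $(\lambda X,\mu Y)$, where
$\lambda,\mu\in\{\frac12,1,2\}$ depend only on $\tau_t$. Write
$\pi_i=p_{5t+i}$, so that $\pi_5=5-4\lambda X$, $\pi_6=5$ and $\pi_7=5+4\mu Y$.
Substitution gives the identities
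\begin{align*}
4\pi_3+\pi_2&=3\pi_1+2\pi_0,\\
8\pi_4+4\pi_3&=3\pi_2+9\pi_1,\\
9\pi_5+(20\lambda-8)\pi_4&=(8\lambda+4)\pi_3+(12\lambda-3)\pi_2,\\
(12\lambda-3)\pi_6+3\pi_5&=4\lambda\pi_4+8\lambda\pi_3,\\
2\lambda\pi_7+(4\lambda\mu+\mu-2\lambda)\pi_6&=\mu\pi_5+4\lambda\mu\pi_4 .
\end{align*}
The first two also hold for $t=T$. All coefficients are positive, since
$\lambda,\mu\ge\frac12$. After division by the leading coefficient, the
identities read
\begin{equation}\label{eq:rec}
p_{j+3}+\alpha_{j+2}\,p_{j+2}=\beta_{j+1}\,p_{j+1}+\gamma_j\,p_j
\qquad(0\le j\le5T+1),
\end{equation}
with positive coefficients from a fixed finite set. For $j\ge2$, define
$q_j=p_{j+1}+\alpha_jp_j$ and $r_j=\gamma_{j-1}p_{j-1}$. These numbers satisfy the
bounds in (i). The three equations in (ii) hold with the coefficients
$\alpha_j,\beta_j,\gamma_j$: the outer two by definition, and the middle one
by~\eqref{eq:rec} with index $j-1$.

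The labels are $\bot$ and, for each non-halting type $\tau$, the tuples $(\tau,i)$
with $i\in\{2,3,4,5\}$ and $(\tau,6,z)$ with $z\in\{0,1\}$. For $t<T$, set
\[
\ell_{5t+i}=(\tau_t,i)\quad(i=2,3,4,5),\qquad
\ell_{5t+6}=(\tau_t,6,[a_{t+1}=0]),
\]
and set $\ell_{5T+2}=\bot$ if $T$ is finite. The coefficients
$\alpha_j,\beta_j,\gamma_j$ come from~\eqref{eq:rec} with indices $j-2$, $j-1$ and
$j$. As the first two identities do not involve $\lambda$ and $\mu$, these
coefficients are a function of $\ell_j$. This function defines
$\alpha_\ell,\beta_\ell,\gamma_\ell$ and gives (ii).

It remains to specify successors. For $i\le4$, let $(\tau,i)^+=(\tau,i+1)$. The
label $\ell=(\tau,5)$ is a test with $\ell^+=(\tau,6,0)$, $\ell^*=(\tau,6,1)$ and
$\theta_\ell=5$. At this label, $p_{j+1}/p_j=5/(5-4\cdot2^{-a_{t+1}})$. This ratio
equals $5$ if $a_{t+1}=0$, and is at most $\frac53$ otherwise.

Finally, let $\ell=(\tau,6,z)$ and let $s'$ be the state that follows $\tau$. If
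$s'$ is the halting state, then $\ell^+=\bot$ and $\ell$ is not a test. Otherwise
$\ell$ is a test with $\ell^+=((s',z,0),2)$, $\ell^*=((s',z,1),2)$ and
$\theta_\ell=\frac95$. Here $p_{j+1}/p_j=(5+4\cdot2^{-b_{t+1}})/5$, which equals
$\frac95$ if $b_{t+1}=0$ and is at most $\frac75$ otherwise. This proves (iii).

No label is both the first successor of a test and the second successor of a
test. We obtain $N$ by numbering all second successors first and $\bot$ last.
\end{proof}

Next, we make the greedy rule execute this recurrence. The current label is
stored in the order of magnitude of the ratio between the two largest
coordinates. Let $S(y_1,y_2,y_3,y_4)=(y_4,y_1,y_2,y_3)$ be the cyclic shift. For a
small rational $\varepsilon>0$, put $E_\ell=\varepsilon^{N(\ell)}$. For a test
$\ell$, put $\kappa_\ell=E_{\ell^+}/E_{\ell^*}$, which is a positive power of
$\varepsilon$. Each label $\ell\neq\bot$ has the \emph{move}
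\[
v_\ell=\bigl(-1,\ \ -\alpha_\ell E_\ell,\ \ \beta_\ell E_\ell E_{\ell^+},\ \
\gamma_\ell E_\ell E_{\ell^+}E_{(\ell^+)^+}\bigr),
\]
and each test has the additional move
\[
v^*_\ell=\bigl(-1,\ \ -(\alpha_\ell+(1-\kappa_\ell)\theta_\ell)E_\ell,\ \
\beta_\ell E_\ell E_{\ell^+},\ \
\gamma_\ell E_\ell E_{\ell^+}E_{(\ell^*)^+}\bigr).
\]
Let $G$ consist of the normalizations of all cyclic shifts of all moves. We encode
position $j$ of a run by the point
\[
z^j=(p_j,\ E_\ell\,q_j,\ E_\ell E_{\ell^+}\,r_j,\ 0),\qquad\text{where }
\ell=\ell_j .
\]
For $\ell\ne\bot$, the \emph{correct move} at $z^j$ is $v_\ell$ if
$\ell_{j+1}=\ell^+$, and $v_\ell^*$ if $\ell_{j+1}=\ell^*$. In these two cases,
parts (ii) and (iii) of Lemma~\ref{lem:rec} give, respectively,
\begin{equation}\label{eq:step}
z^j+p_jv_\ell=E_\ell\,Sz^{j+1}\qquad\text{and}\qquad
z^j+p_jv^*_\ell=\kappa_\ell E_\ell\,Sz^{j+1}.
\end{equation}
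These steps are nonnegative at their endpoint and have maximal length, as the
first coordinate drops to zero.

\begin{lemma}\label{lem:greedy}
The following hold for all sufficiently small $\varepsilon$, where the bound on
$\varepsilon$ depends only on the machine.
\begin{enumerate}
\item[(i)] $G$ satisfies the assumptions of Lemma~\ref{lem:prescribe}.
\item[(ii)] If $\ell_j\ne\bot$, the normalized correct move is the unique member
of $G\cup\{-e_1,\dots,-e_4\}$ of largest value at $z^j$.
\item[(iii)] If $\ell_j=\bot$, then taking maximal steps along members of largest
value leads from $z^j$ to the origin in three uniquely determined steps.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sign pattern and the bound on the entries are clear. For a move $v$, the
number $\sigma_v=-\one^Tv$ is a polynomial in $\varepsilon$ with constant term
$1$. Its next term is $\alpha_\ell\varepsilon^{N(\ell)}$ for $v=v_\ell$, and
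$(\alpha_\ell+\theta_\ell)\varepsilon^{N(\ell)}$ for $v=v_\ell^*$. So $\sigma_v$
determines $v$. A positive entry of $v/\sigma_v$ is a monomial divided by
$\sigma_v$. If two such rational functions are identical, then their monomials
agree, by comparing lowest-order terms, and hence so do their denominators. They
then belong to the same move, and they are the same entry because the two
positive entries of a move have different degrees. So for small $\varepsilon$,
all positive entries of all normalized moves are distinct. Two members of $G$
with the same positive entry in the same position are therefore the same shift of
the same move.

(ii) All constants in the $O$- and $\Theta$-notation depend only on the machine.
Let $\ell=\ell_j$, and measure values in units of $z^j_1=p_j$. The vectors $-e_i$
have value at most $1$. A nontrivial shift of a move has its entry $-1$ in a
position where $z^j$ is $O(\varepsilon)$, so its normalization has value
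$O(\varepsilon)$.

Now let $v$ be an unshifted move of a label $\ell'$, with second entry $-\omega$.
Then $\omega=\Theta(E_{\ell'})$, and its normalization has value
\[
\bigl(1+\omega-O(\varepsilon E_{\ell'})\bigr)\cdot\min\{1,u/\omega\},
\qquad\text{where }\
u=\frac{z^j_2}{z^j_1}=\Bigl(\alpha_\ell+\frac{p_{j+1}}{p_j}\Bigr)E_\ell
=\Theta(E_\ell).
\]
There are five cases.
\begin{itemize}
\item If $N(\ell')<N(\ell)$, then $u/\omega=O(\varepsilon)$ and the value is
$O(\varepsilon)$.
\item If $N(\ell')>N(\ell)$, the value is at most $1+O(\varepsilon E_\ell)$.
\item If $v=v_\ell$, then $u>\omega$ and the value is
$1+(\alpha_\ell-O(\varepsilon))E_\ell$.
\item If $v=v^*_\ell$ and $\ell_{j+1}=\ell^*$, then
$u=(\alpha_\ell+\theta_\ell)E_\ell>\omega$ and the value is
$1+(\alpha_\ell+\theta_\ell-O(\varepsilon))E_\ell$.
\item If $v=v^*_\ell$ and $\ell_{j+1}=\ell^+$, the value is at most
$(\alpha_\ell+\frac79\theta_\ell)/(\alpha_\ell+\theta_\ell)+O(\varepsilon)<1$.
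\end{itemize}
For small $\varepsilon$, the correct move is strictly best.

(iii) Let $z\ge0$ be a point with $z_1>0$, $z_4=0$ and $z_2,z_3=O(E_\bot)z_1$. As
$N(\bot)$ is largest and $\bot$ has no move, the estimates above show that every
member of $G$ has value $O(\varepsilon)z_1$. So $-e_1$ is strictly best. Apply
this to $z^j$, and then, up to shifts and scaling, to $(q_j,E_\bot r_j,0,0)$ and
$(r_j,0,0,0)$.
\end{proof}

The main theorem follows.

\begin{restated}{thm:undec}
There is a fixed LP with a unique optimum, over a simple rational polytope in
$\R^4$, for which \textsc{dd-TP} is undecidable with $x^0$ as the only input. If
a polytope in $\R^4$ is part of the input, \textsc{dd-TP} is undecidable even
when $x^0$ is a vertex. Both statements hold for instances whose dd-walk is
unique.
\end{restated}

\begin{proof}
Fix $\varepsilon$ as in Lemma~\ref{lem:greedy}. Let $H$ be the matrix that
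Lemma~\ref{lem:prescribe} gives for $G$, and let $P$ be the polytope of
Lemma~\ref{lem:close}(a). None of these depends on the input $a$ of the machine.
Given $a$, compute $x^0=z^2/|z^2|\in\Delta$.

By Lemma~\ref{lem:prescribe}(iii), a dd-step from a point of $\Delta$ is a maximal
step along a best member of $G\cup\{-e_1,\dots,-e_4\}$. This rule commutes with
$S$ and with positive scaling. By Lemma~\ref{lem:greedy}(ii) and~\eqref{eq:step},
the dd-walk is unique, and after $i\le5T$ steps it is at a positive multiple of
$S^iz^{i+2}\ne0$. If the machine does not halt, the walk is infinite. If it halts
after $T$ transitions, the walk has exactly $5T+3$ steps, by
Lemma~\ref{lem:greedy}(iii).

For the second statement, use the polytope of Lemma~\ref{lem:close}(b) with $R=5$
instead. Each step of the walk above improves by at least a quarter of the gap.
It therefore ends in $\frac34\Delta$ and is still feasible. By~\eqref{eq:box}, any
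additional circuit improves by less than a fifth of the gap. So the dd-walk is
unchanged.
\end{proof}

\begin{remark}
On the fixed LP, no computable function of $x^0$ bounds the length of the finite
dd-walks, since such a bound would decide the instances above. Taking the product
with a unit cube, and starting at zero in the new coordinates, extends
Theorem~\ref{thm:undec} to every fixed dimension $n\ge4$.
\end{remark}

\section{Non-termination under perturbation}\label{sec:open}
The walks so far rely on exact equalities. We now construct a spiral that attracts
nearby walks.

\begin{restated}{thm:open}
In dimension four, there is a nonempty open set of instances $(B,d,c,x^0)$ whose
dd-walk is unique and infinite.
\end{restated}

\begin{proof}
Let $G$ consist of the four cyclic shifts of $g=\frac1{38}(-36,-6,3,1)$. Apply
Lemmas~\ref{lem:prescribe} and~\ref{lem:close}(a) to obtain a polytope
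$\{x\mid Bx\le d\}$, and let $c=\one$. At $w=(36,18,3,0)$, the vectors
$g,Sg,S^2g,S^3g$ have values $38,19,0,0$, while $\max_iw_i=36$. Moreover,
$w+38g=\frac13Sw$.

The step along $g$ from the hyperplane $x_4=0$ to the hyperplane $x_1=0$, followed
by $S^{-1}$, is the linear map
\[
F(x_1,x_2,x_3)=\bigl(x_2-\tfrac16x_1,\ \ x_3+\tfrac1{12}x_1,\ \
\tfrac1{36}x_1\bigr).
\]
Its characteristic polynomial is $(t-\frac13)(t^2+\frac12t+\frac1{12})$. The
eigenvalue $\frac13$ belongs to $(36,18,3)$, and the other two have modulus
$1/\sqrt{12}<\frac13$. So the ray through $(36,18,3)$ is an attracting fixed point
of the map that $F$ induces on rays.

Now perturb $(B,d,c)$ slightly. Up to an additive constant, the new objective is a
combination of the slacks of the four perturbed nonnegativity constraints, with
coefficients close to $1$. Use these weighted slacks as coordinates. This affine
change is close to the identity, and it preserves circuits and dd-steps. We may
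thus assume that the constraints $x\ge0$ and the objective $\one$ are unchanged,
and that only the other inequalities are perturbed. These still hold on $\Delta$.
The three rows that vanished on $S^ig$ now determine a normalized circuit
$g^{(i)}$, which tends to $S^ig$ as the perturbation tends to zero.

We claim that, for all sufficiently small perturbations, every other normalized
circuit in $[-4,4]^4$ has an entry below $-0.99$. Otherwise, take offending
circuits for a sequence of perturbations tending to zero. Passing to a
subsequence, they are determined by the same three rows and converge to a
normalized vector $y$. The three unperturbed rows vanish on $y$, so none of them
is $\one^T$. All entries of $y$ exceed $-1$, so at least two are negative. By
parts (i) and (ii) of Lemma~\ref{lem:prescribe}, $y=S^ig$ for some $i$, and the
three rows are those that determine $g^{(i)}$. This contradiction proves the
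claim.

By the claim and~\eqref{eq:box}, every normalized circuit other than the $g^{(i)}$
has value at most $\max_ix_i/0.99$ at any $x\ge0$. Note that $36/0.99<38$. By
continuity there is an open cone $U\not\ni0$ around $w$ such that, for all
sufficiently small perturbations and $i=0,1,2,3$, the following holds. From any
point of $S^iU\cap\Delta$, the unique dd-step follows $g^{(i)}$ and ends on the
hyperplane $x_{i+1}=0$.

Four consecutive such steps act as a linear map on the hyperplane $x_1=0$. Without
perturbation this map is $F^4$, in the coordinates $(x_2,x_3,x_4)$. Since the ray
through $Sw$ is attracting, it has a compact neighborhood $D$, among the rays of
that hyperplane, with two properties. First, the four steps map $D$ into its
interior. Second, $D$ and its three intermediate images lie in $SU$, $S^2U$, $S^3U$
and $U$. Both properties persist under small perturbations. A dd-walk in $\Delta$
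that reaches a ray of $D$ therefore returns to one every four steps, and never
reaches the origin.

Finally, let $x^0=\frac1{100}(36,18,3,\xi)$ for a small $\xi>0$. This point lies
in $U$ and in the interior of $\Delta$, and its dd-step ends on a ray in the
interior of $D$. All of this persists under small perturbations of
$(B,d,c,x^0)$.
\end{proof}

\section{Termination of approximate dd-walks}\label{sec:approx}
For approximate walks we cannot prescribe the trajectory. Instead, we arrange that
a very good step is always available, and that every useful circuit which lowers
two coordinates raises half of all coordinates.

\begin{lemma}\label{lem:spread}
For $n=2m\ge6$, there is a rational matrix $H$ with $O(n^3)$ rows, positive
entries and a unique largest entry in each row, such that:
\begin{enumerate}
\item[(i)] at every nonzero $x\ge0$, some $H$-circuit has value at least $|x|/6$;
\item[(ii)] every $H$-circuit in $[-n,n]^n$ has exactly one negative entry, or has
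$m$ entries that are at least $\frac1{2n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the coordinates into two halves of size $m$. For each of the two ways of
naming these halves $K$ and $J=\{j_1,\dots,j_m\}$, we add a family of rows. Put
$u_l(y)=y_{j_l}+\one^Ty/n$. Let $f_1,\dots,f_M$ be a list of $m$ copies of the zero
form and of all forms
\[
ny_i-ay_{i'}\qquad(i,i'\in K,\ \ i\neq i',\ \ a\in\{0,\dots,n\}).
\]
The family consists of the rows
\[
\sum_{l=1}^m(s\eta)^{l-1}u_l+\eta^mf_s\qquad(s=1,\dots,M).
\]
Let $C$ be the constant of Lemma~\ref{lem:vander} for $R=2n^2$. Choose a rational
$\eta\in(0,1]$ so small that $C\eta\le\frac1{2n}$ and that all rows, like $u_1$,
have positive entries and a unique largest entry.

(i) Name the halves so that $\sum_{i\in K}x_i\ge|x|/2$, and let $i'\in K$ maximize
$x_{i'}$. For $i\in K$, put $a_i=\lfloor nx_i/x_{i'}\rfloor$ and
$y_i=-a_ix_{i'}/n$. Then
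\[
W:=-\sum_{i\in K}y_i\ \ge\ \sum_{i\in K}x_i-\frac{x_{i'}}2\ \ge\ \frac{|x|}4 .
\]
Put $y_j=\frac{2W}{3n}$ for $j\in J$. Then $x+y\ge0$ and
$-\one^Ty=\frac23W\ge|x|/6$. All $u_l$ vanish on $y$, and so do the $m-1$ forms
$ny_i-a_iy_{i'}$ with $i\in K\setminus\{i'\}$. These $n-1$ forms are linearly
independent, since a vector in their common kernel is determined by its entry in
position $i'$. The $m$ rows with $f_s=0$ span the same space as $u_1,\dots,u_m$.
Hence $n-1$ independent rows of $H$ vanish on $y$, and its normalization is the
required $H$-circuit.

(ii) Let $y\in[-n,n]^n$ be an $H$-circuit, and take $n-1$ rows that vanish on it.
If $r\le m$ of them belong to one family, then by Lemma~\ref{lem:vander} the
entries $y_{j_1},\dots,y_{j_r}$ are within $\frac1{2n}$ of $\frac1n$. So if one
family contributes at least $m$ rows, the second alternative holds. Otherwise,
each family accounts for as many positive entries as it contributes rows, and the
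two families do so in different halves. Each row of $I$ accounts for a zero entry.
Thus $y$ has $n-1$ nonnegative entries.
\end{proof}

\begin{restated}{thm:approx}
For every sufficiently large even $n$, there is an LP with a unique optimum over
a rational polytope in $\R^n$ with $O(n^3)$ facets, and a vertex $x^0$, such that
every $\frac{n}{36\ln n}$-approximate dd-walk from $x^0$ is infinite.
\end{restated}

\begin{proof}
Take $H$ from Lemma~\ref{lem:spread}, and $P$ from Lemma~\ref{lem:close}(b) with
$x^0=\frac1n\one$ and $R=n$. Let $x\in P$ with $0<|x|\le1$. The circuit of
Lemma~\ref{lem:spread}(i) lies in $[-6,6]^n$ by~\eqref{eq:box}, so it is a circuit
of $P$. Its step ends in $\frac56\Delta\subseteq P$. Hence every step of an
$\frac n{36\ln n}$-approximate dd-walk improves by at least $\varphi|x|$, where
$\varphi=6(\ln n)/n$. By~\eqref{eq:box} again, its normalized direction lies in
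$[-n,n]^n$, and so Lemma~\ref{lem:spread}(ii) applies to it.

Suppose such a walk reaches the origin. Let $z$ be the endpoint of the last step
that lowers more than one coordinate. If that step starts at $x$, it raises $m$
coordinates by at least $\varphi|x|/(2n)$ each. So $z$ has $m$ coordinates that
are at least $\varphi|z|/(2n)$. If there is no such step, the same holds for
$z=x^0$.

Every later step lowers only one coordinate. So at least $m$ steps follow, and
after the first $m-1$ of them, one of these $m$ coordinates has not been lowered.
The gap at that moment is at most $(1-\varphi)^{m-1}|z|$. Since $m-1\ge n/3$,
\[
\frac{3\ln n}{n^2}=\frac{\varphi}{2n}\le(1-\varphi)^{m-1}\le e^{-\varphi n/3}
=\frac1{n^2},
\]
which is false.
\end{proof}

The proof does not assume that steps have maximal length.

For the upper bound, recall the $n$-approximation of~\cite{BBFK}. Given $x$ and an
optimum $x^*$, it writes $x^*-x$ as a \emph{conformal} sum of at most $n$ circuits.
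This means that for each summand $g$, every entry of $Bg$ is zero or has the sign
of the corresponding entry of $B(x^*-x)$. It then takes the summand with the
largest improvement and extends it to a step of maximal length. This step closes
at least a $1/n$ fraction of the gap. The same procedure is analyzed
in~\cite{DKNV} for a particular objective. We include a short argument for
arbitrary objectives.

\begin{proposition}\label{prop:finite}
Consider a rational LP over a polytope, a rational starting point and a fixed
optimal vertex $x^*$. Iterating this $n$-approximation reaches an optimum in a
number of steps that is polynomial in the input length.
\end{proposition}

\begin{proof}
We may assume that the starting point is not optimal. Let $\delta$ be the smallest
positive slack at $x^*$. Let $\nu$ be the minimum of $-c^Tg/\|Bg\|_\infty$ over all
circuits $g$ with $c^Tg<0$. By Cramer's rule, both have polynomial encoding
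length. So after polynomially many steps the gap is below $\delta\nu$.

Consider a later step $y$ from a point $x$, and a constraint $i$ that stops it.
Then $(By)_i$ is positive and equals the slack of $i$ at $x$. By conformality,
this slack exceeds the slack of $i$ at $x^*$. If the latter were positive, the
improvement would be at least $\nu(By)_i>\delta\nu$, which is more than the gap.
So $i$ is tight at $x^*$, and becomes tight in this step. By conformality again,
constraints that are tight at both $x$ and $x^*$ stay tight. The smallest face
containing $x^*$ and the current point thus loses a dimension in each step, and at
most $n$ further steps occur.
\end{proof}

\section{Open Problems}\label{sec:problems}
Three questions remain. First, \textsc{dd-TP} is trivial in dimension two and
undecidable in dimension four. Is it decidable in dimension three? Second,
Theorem~\ref{thm:approx} and Proposition~\ref{prop:finite} leave a logarithmic gap.
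Does every LP admit a finite $o(n)$-approximate dd-walk from every feasible point?
Third, for totally unimodular constraint matrices and integral data, maximal
circuit steps preserve integrality, so dd-walks are finite. Our constructions use
matrices far from this class. What happens for bimodular matrices, and is there a
constant bound on the subdeterminants, close to this one, under which
\textsc{dd-TP} is already undecidable?

\end{document}
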